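# Nearly Tight Bounds on the Overhead of Online Power Management for Unit Jobs with Hard Deadlines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider online power management with hard deadlines for unit jobs in slotted time. The supply of processors is unlimited, and no assumption is made on the job set. The known guarantees multiply the whole optimal energy by a constant, including the part that every schedule must spend on the jobs. We show that essentially only the wake-up energy has to be multiplied.

For every $\varepsilon\in(0,\frac12]$ we give a deterministic online algorithm that meets all deadlines. Its energy is at most $1+\varepsilon$ times the busy and standby energy of any feasible schedule, plus $O(\varepsilon^{-1}\log^4\frac1\varepsilon)$ times the wake-up energy of that schedule. A factor $\Omega(\varepsilon^{-1}\log\frac1\varepsilon)$ is necessary, even with randomization. When only standby and wake-up energy are counted, the break-even time is fixed and a bound $n$ on the number of jobs is known, the optimal competitive factor is $\sqrt n$ up to logarithmic factors. Finally, a single long sequential job makes such a guarantee impossible for small $\varepsilon$.

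## 1 Introduction

A processor with nothing to do can be switched off, but waking it up again costs energy. When the jobs have deadlines, the scheduler also decides where the idle periods fall. It can postpone work in order to sleep longer, or use flexible work to bridge a short pause. Two measures have been used to evaluate these decisions.

*(1) Total energy.* Chen, Kao, Lee, Rutter and Wagner [5] studied the online problem for job sets that fit on one processor. They gave a $4$-competitive algorithm on two processors and a lower bound of $2.06$. Liang, Iwama and Liao [12] improved these bounds to $3$ and $2.1$. For unrestricted sets of unit jobs and unlimited processors, Chen et al. [6] obtained a constant factor and a lower bound of $2.28$. Bidlingmaier [4] showed that, with migration, constant competitiveness for general jobs is equivalent to constant competitiveness for machine minimization. For data centers the problem is known as right-sizing [13]. Adnan et al. [1] added deferrable work to that setting and obtained a factor that grows with the wake-up cost.

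*(2) Overhead.* The energy for executing the jobs is the same in every schedule. The scheduler controls only the overhead, that is, the energy for standby and wake-ups. The offline algorithms of Baptiste [2] and of Baptiste, Chrobak and Dürr [3] minimize this quantity. Online, a constant factor is impossible [3]. On a single processor, the factor for the number of idle periods is $\Omega(n)$ [7].

These results leave open what an online strategy must lose on a well-utilized system. If the optimum wastes almost nothing, a constant-competitive algorithm is still allowed to waste most of its energy. The lower bounds above $2$ do not settle the question, since the optimum spends much of its energy on overhead in those constructions.

**Our Focus and Contribution.** We answer this question up to logarithmic factors for unit jobs and an unlimited supply of processors. This also covers work that can be split freely among processors. Let $n$ be the number of jobs and let $V^*$ be the optimal overhead, measured in slots of standby. We ask for which pairs $(\varepsilon,C)$ an online algorithm can guarantee overhead $\varepsilon n+CV^*$.

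First, we show that $C=\Omega(\varepsilon^{-1}\log\frac1\varepsilon)$ is necessary, even with randomization. By contrast, for jobs that cannot be postponed, the ski-rental rule [10] gives $\varepsilon=0$ and $C=2$.

Second, and this is our main result, we achieve $C=O(\varepsilon^{-1}\log^4\frac1\varepsilon)$ deterministically. The bound is independent of the break-even time, the window lengths and the number of processors that the input requires. The total energy is therefore within $1+2\varepsilon$ of the optimum on every input whose optimal overhead is a sufficiently small fraction of the work. To our knowledge, no such guarantee was known for any function $C(\varepsilon)$.

We then determine the competitive factor for the overhead alone up to a squared logarithm, when a bound on $n$ is known. We also show that the main result cannot be extended to sequential jobs of arbitrary length.

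Our algorithm uses procrastination [8] and a rounded version of the Optimal Available rule of Yao, Demers and Shenker [15]. Its safety margins are related in spirit to search with one-sided feedback [11, 14]. The form of the guarantee resembles the Lagrangian-multiplier-preserving approximations of Jain and Vazirani [9]. Proofs not given in the main text are in the appendix.

## 2 Notations and Problem Definition

**The Jobs.** Slot $t$ lasts from time $t-1$ to time $t$, and $(s,t]$ denotes the slots $s+1,\dots,t$. A unit job $j=(a_j,d_j)$, with integers $0\le a_j<d_j$, becomes known at time $a_j$. It needs one processor in one slot of $(a_j,d_j]$. It is *urgent* if $d_j=a_j+1$. All jobs are unit jobs, except in Theorem 3.

**Energy Consumption.** A processor consumes $\psi_b$ per busy slot, $\psi_\sigma\le\psi_b$ per standby slot, and $E_w$ per wake-up. All processors are initially off. We assume that the break-even time $B=E_w/\psi_\sigma$ is a positive integer. Rounding up a real $B\ge1$ affects only the constants.

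**Job Scheduling.** A schedule is given by its *profile* $y$, where $y_t$ is the number of processors that are on in slot $t$. These processors execute pending jobs in earliest-deadline-first (EDF) order. The profile is *feasible* if all deadlines are met. We write
$$Y(s,t)=\sum_{s<\tau\le t}y_\tau,\qquad |y|=\sum_t y_t,\qquad U(y)=\sum_t(y_t-y_{t-1})^+,$$
and likewise $X(s,t)$ for a profile $x$. The energy of a feasible profile is $\psi_bn+\psi_\sigma V(y)$, where
$$V(y)=|y|-n+B\cdot U(y)$$
is its *overhead*. Let $V^*$ be the minimum overhead.

**Definition 1.** An online algorithm is *$(\varepsilon,C)$-efficient* if it always meets all deadlines and its overhead is at most $\varepsilon W+CV^*+A$. Here $W$ is the total execution time, and $A$ does not depend on the input. For a randomized algorithm we take the expected overhead on each fixed input.

**The Schedulability of the Jobs.** Let $N(s,d)$ be the number of jobs with $a_j\ge s$ and $d_j\le d$. Let $N_t(s,d)$ count those among them with $a_j<t$. Every feasible profile $x$ satisfies
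$$X(s,d)\ge N(s,d)\qquad\text{for all } s<d. \tag{1}$$

All logarithms have base $2$.

## 3 Problem Lower Bound

Let $\Pi$ be an $(\varepsilon,C)$-efficient algorithm, possibly randomized. By increasing $C$, we may assume that it is an integer and that $C\ge1/\varepsilon$. Put $m=16C$. In this section, jobs and overhead are measured in *blocks* of size $mB$.

The input consists of consecutive *episodes*. An episode has $mB$ preparation slots, followed by $2m$ *periods* of $B+1$ slots each.

- Each of the first $B$ slots of a period is the deadline of $m$ jobs that arrive at the start of the episode.
- The last slot of each period receives $m$ urgent jobs.
- In a *loaded* period, each of the first $B$ slots also receives $m$ urgent jobs. The other periods are *quiet*.

Suppose that $j\le m$ periods are loaded. The episode then has at most $5m$ blocks of jobs. An offline schedule uses $j$ processors during the preparation to execute the early jobs that are due in loaded periods. It uses $m$ processors afterwards and is never in standby. Its overhead is $1-j/m$ blocks per episode, plus at most one block at the start of the input. Put
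$$b=5\varepsilon m+1\le81\varepsilon C,\qquad \theta(j)=C\Big(1-\frac jm\Big)+b=\frac{m-j}{16}+b .$$

The *lead* of $\Pi$ is its expected number of processor-slots since the start of the episode, minus the number of the episode's jobs due so far. It is never negative.

Let $j$ count the periods loaded so far. While $m-j\ge20b$, the adversary plays a *round*. It issues $k=\lceil4\theta(j)\rceil$ quiet periods and then examines the lead.

**Case (1):** If the lead exceeds $\theta(j)$ blocks, all remaining periods are quiet.

**Case (2):** Otherwise the next $k$ periods are loaded.

Once $m-j<20b$, the adversary loads $m-j$ further periods and leaves the rest quiet. Since $k\le(m-j)/2$, there are enough periods. The adversary uses only expectations, so it is oblivious.

**Theorem 1.** *For every $B$ and all sufficiently small $\varepsilon$, every $(\varepsilon,C)$-efficient algorithm for unit jobs, randomized or not, has $C=\Omega(\varepsilon^{-1}\log\frac1\varepsilon)$.*

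*Proof.* Suppose that $324\,\varepsilon C\le\log\frac1{102\varepsilon}$. Charge to each episode its expected processor-slots, plus $B$ times its expected wake-ups, minus its number of jobs. We show that the charge is at least $\theta(j)$ blocks, where $j$ is the final number of loaded periods.

At least $m$ processors are on in the last slot of a period. Each of them was on throughout the period or was woken during it. A quiet period therefore costs at least $m(B+1)$, which is the number of jobs due in it. So if Case (1) occurs, the charge is at least the lead at that moment, which exceeds $\theta(j)$.

Otherwise, consider a round and write $\theta=\theta(j)$. In expectation, $\Pi$ uses at most $km(B+1)+\theta mB$ processor-slots in the quiet half. It uses at least $km(B+1)+(k-\theta)mB$ in the loaded half. The average numbers of processors differ by at least $m/4$, so the wake-ups of the round cost at least a quarter of a block.

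There are at least $\log\frac m{20b}\ge\log\frac1{102\varepsilon}$ rounds, and the final lead is nonnegative. Hence the charge is at least $81\varepsilon C\ge\theta(m)$.

In both cases the episode exceeds its allowance from Definition 1 by at least one block. Sufficiently many episodes give a contradiction. For small $\varepsilon$ the resulting bound on $C$ exceeds $\lceil1/\varepsilon\rceil$, so our initial increase of $C$ was at most a rounding. ∎

The next two bounds hold already for inputs that fit on one processor. The online algorithm may be randomized and may use any number of processors.

**Theorem 2.** *Let $n\ge3B$. If an online algorithm has expected overhead at most $\gamma V^*$ on all inputs with at most $n$ unit jobs, then $\gamma=\Omega(\sqrt{n/B})$.*

**Theorem 3.** *Suppose that one job may have an arbitrary integer execution time. It may be preempted and migrated, but it uses at most one processor per slot. Then no algorithm is $(\varepsilon,C)$-efficient for any $\varepsilon<1/20$ and any $C$.*

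## 4 Online Scheduling

**Common Approaches and Bad Examples.** A standard way to meet deadlines online is to run at a constant multiple of the rate known to be necessary. This can lose a constant factor in $|y|$. Filling the surplus processors with flexible jobs does not repair the loss, because those jobs may be needed later to bridge pauses, as in the proof of Theorem 2. Running at exactly the necessary rate fails too. In Section 3, such a strategy has to wake many processors in every round.

**Our Main Idea.** We run at a low base rate and exceed it only when the deadlines force us to. Whenever this happens, the pending jobs certify a lower bound on every feasible schedule. We then add a safety margin so that it does not happen again too soon.

The margin is proportional to the deviation of the certified load from its earlier average. A large deviation shows that the offline schedule either changed its number of processors or kept more of them on than was certified. Either possibility pays for the margin. On the other hand, successive margins change the deviation geometrically, so the deviation cannot stay small for long. We apply this rule on logarithmically many time scales.

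### 4.1 Our Algorithm

Fix an integer $\lambda\ge2$, and put $\Lambda=2^\lambda$ and $L=\Lambda B$. Let $c\in(0,\frac12]$ be an absolute constant, to be chosen in Lemma 9. *Epoch* $i$ is the interval $((i-1)L,iL]$. We regard all epochs $i\le0$ as present, with all variables equal to zero.

Let $t$ be a slot of the epoch $(e,e+L]$, and put $h(t)=e+2L$. Let $P_t(d)$ be the number of jobs with $a_j<t$ and $d_j\le d$ that were not executed before slot $t$. Define
$$q_t(d)=\frac{P_t(d)}{d-t+1},\qquad Q_t=\max_{t\le d\le h(t)}\lfloor q_t(d)\rfloor,\qquad \rho_t=\max_{e\le s<d\le h(t)}\Big\lceil\frac{N_t(s,d)}{d-s}\Big\rceil .$$

A job is *left over* at time $s$ if $a_j<s$ and it has not been executed by time $s$. Time $s$ is *$d$-clear* if no job with deadline at most $d$ is left over at $s$. Let $S(t)$ be the last $(t+B)$-clear time before $t$, and put
$$\alpha(t)=\frac{Y(S(t),t)}{t-S(t)+B}.$$

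The algorithm maintains the following variables:

- a *level* $\ell$, the load certified in the current epoch;
- a *base rate* $z\ge\ell$;
- a *reference* $r$, an average of earlier load;
- the start $u$ of the current *phase*;
- a *reserve* $R$ of extra processor-slots, and a rate $\beta$ at which extra slots are spent.

It proceeds as follows. The function $\mathrm{ref}$ and rule (D) are defined afterwards.

**(A) At the start $e$ of an epoch.** Open a phase with $u=e$, $R=\beta=0$ and $r=\mathrm{ref}(e,1)$. Set $\ell=z=1$ if the previous epoch contained an event, and $\ell=z=0$ otherwise. A surge in progress continues.

**(B) In slot $t$.**

1. If no surge is in progress, compute
$$p_t=z+\min\big\{\beta,\ \big(R+z(t-1-u)-Y(u,t-1)\big)^+\big\}.$$
If $Q_t\le p_t$, set $y_t=p_t$. Otherwise start a *surge* with horizon $H=h(t)$.
2. If a surge was already in progress and $Q_t\ge2y_{t-1}$, set $H=h(t)$.
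3. In a surge, set $y_t=\max_{t\le d\le H}\lfloor q_t(d)\rfloor$. If some $d<t+B$ attains this maximum, the surge ends with slot $t$, and $t$ is called an *event*.

**(C) After an event $t$.**

1. Set $\ell\leftarrow\max\{\ell,\rho_t\}$.
2. If $S(t)\ge u$, the event is *local*. Otherwise it is *crossing*. In that case, apply rule (D) and open a new phase with $u=t$.
3. Set $z=\ell+\big\lfloor\min\{\ell,\ c|\ell-r|+\ell/\Lambda\}\big\rfloor$.
4. Let $\beta\ge0$ be the least integer such that, for all $t<d\le h(t)$, at most $\beta(d-t)$ jobs with deadline at most $d$ are left over at $t$.

**Pieces.** The *span* of a crossing event $t$ is $(S(t),t]$. For $t'<t$, a $(t+B)$-clear time is also $(t'+B)$-clear. Hence $S(t)<t'$ implies $S(t)\le S(t')$, and any two spans are nested or disjoint. By induction, every span begins before the epoch in which it ends.

Let $T$ be a crossing event or the end of an epoch. The *decomposition* $\mathcal D(T)$ divides the slots up to $T$ into *pieces* of two kinds:

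- the maximal spans of the crossing events up to $T$;
- for each epoch, its slots outside these spans, if there are any. They form an interval that begins at the start of the last phase of the epoch. We call it a *free piece*.

For a free piece $I$, let $k_I$ count its slots outside the surge, if any, that is still in progress at the end of its epoch. Its *premium* is
$$\pi(I)=R+(z-\ell)k_I ,$$
where $R$, $z$ and $\ell$ have their final values in that epoch. A span has premium zero. Put $\varphi(I)=Y(I)-\pi(I)$, and extend $\varphi$ additively to unions of pieces.

For a piece boundary $o$ and an integer $K$, let $\omega$ be the last boundary with $\omega\le o-KL$. Define
$$\mathrm{ref}(o,K)=\Big(\frac{\varphi(\omega,o)}{o-\omega}\Big)^+ .$$

**Groups.** The *scale* $K$ of a crossing event $t$ is the largest power of two with $K\le\Lambda$ and $KL\le t-S(t)$. If there is none, the scale is $1$. For $K<\Lambda$, the crossing events of scale $K$ in an interval $(jKL,(j+1)KL]$ form a *group*. They satisfy $(j-2)KL<S(t)\le jKL$, so their spans are nested.

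At the first event $t_1$ of a group, let $o$ be the first boundary of $\mathcal D(t_1)$ with $o\ge(j-3)KL$. For every event $t$ of the group, $S(t)$ is not interior to a span of $\mathcal D(t_1)$. Some boundary therefore lies in $(S(t)-L,S(t)]$, which gives
$$o\le S(t),\qquad t-o\le4KL .$$
In particular, the pieces up to $o$ are the same at all events of the group.

**(D) At a crossing event $t$ of scale $K$.**

1. If $K=\Lambda$, set $\ell\leftarrow\max\{\ell,1\}$, $r=0$ and $\eta(t)=L\ell$.
2. If $K<\Lambda$, set $\ell\leftarrow\max\{\ell,\lceil\alpha(t)\rceil\}$ and $r=\mathrm{ref}(o,K)$. Record the *deviation* $D(t)=\varphi(o,t)-r(t-o)$, evaluated in $\mathcal D(t)$. Let $\eta(t)$ be the maximum of
$$\frac{|D(t)|}K,\quad \frac{|Y(S(t),t)-r(t-S(t))|}K,\quad L(\ell-r),\quad B(\ell+r),\quad \frac{L\,(D(t')-D(t))}{t-t'+L}, \tag{2}$$
where $t'$ ranges over the earlier events of the group.
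3. Set $R=\lceil c\,\eta(t)\rceil$.

### 4.2 The Analysis

We begin with the basic properties of surges and phases.

**Lemma 4.**

*(a) The algorithm meets all deadlines, and $y_t\ge z$ in every slot.*

*(b) Within a surge, $y$ is positive and nondecreasing. It grows by a factor of at least $2^{\lfloor k/2\rfloor}$ between two slots whose epochs differ by $k$.*

*(c) Every event $t$ satisfies $1\le Y(S(t),t)\le N(S(t),t+B)$. Moreover, there are $s,d$ with $S(t)\le s<t\le d<t+B$ and*
$$N_t(s,d)\ge Y(s,t)+y_t(d-t). \tag{3}$$
*In particular, $\ell\ge1$ after every event.*

An event $t$ is an *overrun* if $\rho_t$ exceeds the base rate in force before the event.

**Lemma 5.**

*(a) The base rate does not decrease within a phase. At every time $t$ of the phase at which no surge is in progress, $Y(u,\tau)\le R+z(\tau-u)$ holds for all $\tau\in[u,t]$. At a local event, this refers to the updated $z$.*

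*(b) If an event $t$ is neither an overrun nor the first event of its epoch, then it is crossing. Moreover, $Y(u,t)\ge R+z(t-u)$ holds with the values in force before $t$.*

Fix any feasible profile $x$, and let $m_i$ be its maximum on epoch $i$. We compare $y$ with the *envelope* $\bar x$, whose value throughout epoch $i$ is
$$\bar m_i=\Big\lfloor\max_{k\ge0}2^{-\lfloor k/3\rfloor}m_{i+k}\Big\rfloor .$$
For an interval $I$, let $\bar X(I)$ be the sum of $\bar x$ over $I$, and let $\Gamma(I)$ be the total variation of $\bar x$ within $I$. Let $\Gamma$ be its variation over all slots. All hidden constants are absolute. Those in Lemmas 6–8 do not depend on $c$.

**Lemma 6.**

*(a) $|\bar x|\le|x|+O(L)\,U(x)$ and $\Gamma=O(U(x))$.*

*(b) Always $\rho_t\le\bar x_t$. At an event $t$, the maximum of $\bar x$ on $(S(t),t]$ is at least $\lceil\alpha(t)\rceil\ge1$. After a crossing event, $\ell$ is at most this maximum.*

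*(c) If slot $\tau$ belongs to a surge that ends at $t$, and $\tau\le S(t)$, then $y_\tau\le\bar x_\tau$.*

**The number of processor-slots.** For a span $I$ ending at $t$, put $\mathrm{err}(I)=B\bar x_t$. For a free piece $I$ starting at $u$, let $J_I$ be the union of the pieces that meet $(u-L,u+1]$, and put $\mathrm{err}(I)=L\,\Gamma(J_I)$. Each piece lies in at most three of the sets $J_I$. For a free piece, we also write $\bar x_I$ for the value of $\bar x$ on $I$, and $\ell_I$ for the final level of its epoch.

The *final decomposition* is $\mathcal D(T)$ for an epoch end $T$ after which $y$ and $\bar x$ vanish.

**Lemma 7.** *In the final decomposition, and in the decomposition at any crossing event, every piece satisfies $\varphi(I)\le\bar X(I)+\mathrm{err}(I)$. Every free piece satisfies*
$$\varphi(I)\le\bar X(I)+(\ell_I-\bar x_I)k_I,\qquad L(\ell_I-\bar x_I)\le\mathrm{err}(I).$$

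It remains to pay for the premiums. In the final decomposition, put $g(I)=|\varphi(I)-\bar X(I)|$. Let $G(\cdot)$ denote the sum of $g$ over the pieces of an interval, and let $G$ denote its sum over all pieces.

We assign a scale $K$ and a *window* $W_I$ to each free piece $I=(u,\tau]$ with $u\ge0$.

- If its phase was opened by rule (A), then $K=1$ and $W_I=(\omega,u]$.
- If its phase was opened by a crossing event of scale $K<\Lambda$, then $W_I=(\omega,u]$.
- If its phase was opened by a crossing event of scale $K=\Lambda$, then $W_I$ is the span of that event.

In the first two cases, $\omega$ is the boundary used to compute the reference of the phase. In all cases $|W_I|\ge KL$. Let $G'_I$ be the sum of $g$ over the two pieces before $I$, and put
$$\kappa_I=\frac{G(W_I)}K+G'_I+L\,\Gamma(W_I\cup I)+\frac{\bar X(W_I)}\Lambda .$$

**Lemma 8.** *The reference of the phase of $I$ satisfies $L|r-\bar x_I|\le\kappa_I$. If the phase was opened by a crossing event $u$, then $\eta(u)=O(\kappa_I)$.*

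The next lemma is the key step, because the coefficient of $|x|$ tends to $1$.

**Lemma 9.** *If $c$ is a sufficiently small absolute constant, then*
$$|y|\le\big(1+O(\lambda/\Lambda)\big)|x|+O(\lambda L)\,U(x).$$

*Proof.* Put $\Theta=L\Gamma+|\bar x|/\Lambda$. At most one maximal span ends in each epoch, so $\sum_I\mathrm{err}(I)=O(\Theta)$. By Lemma 7, $g(I)\le\bar X(I)-\varphi(I)+2\,\mathrm{err}(I)$. Hence
$$\sum_I\varphi(I)+G\le|\bar x|+O(\Theta). \tag{4}$$

Consider a free piece $I$. Lemmas 7 and 8 give
$$k_I|\ell_I-r|\le L|r-\bar x_I|+k_I(\bar x_I-\ell_I)^++L(\ell_I-\bar x_I)^+\le\kappa_I+g(I)+\mathrm{err}(I).$$
The reserve is either zero or at most $c\,\eta(u)+L\ell_I/\Lambda$. By rule (C3), it follows that
$$\pi(I)\le c\cdot O(\kappa_I)+c\,g(I)+O\big(\mathrm{err}(I)+L\bar x_I/\Lambda\big).$$

For a fixed scale $K$, each piece lies in $O(1)$ of the sets $W_I\cup I$. For $K=\Lambda$, this holds because maximal spans are disjoint. For $K<\Lambda$, a piece of $W_I$ that ends at time $v$ satisfies $v\le u<v+5KL$. Only $O(1)$ free pieces of scale $K$ start in this range. Indeed, each epoch has at most one free piece, and for $K\ge2$ they follow disjoint spans of length at least $KL$.

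There are $\lambda+1$ scales, and the sum of $1/K$ over them is at most $2$. Therefore $\sum_I\kappa_I=O(G)+O(\lambda\Theta)$, and
$$\sum_I\pi(I)\le c\,C_0\,G+O(\lambda\Theta)$$
for an absolute constant $C_0$ that does not depend on $c$. Choose $c\le1/C_0$. Then (4) yields
$$|y|=\sum_I\varphi(I)+\sum_I\pi(I)\le|\bar x|+O(\lambda\Theta).$$
Lemma 6(a) completes the proof. ∎

**The number of wake-ups.** Put $Z=(|y|+|\bar x|)/L$. Let $\ell(t)$ be the level after the event $t$.

**Lemma 10.** *At most $2|y|/L$ epochs contain a slot of a surge, and*
$$U(y)=O(\lambda)\Big(Z+\sum_{\text{events }t}\ell(t)\Big).$$

A crossing event is *paid* if the next event lies in the same epoch and is not an overrun. By Lemma 5(b), its reserve is then spent in full. The level does not decrease within an epoch, and $y\ge z\ge\ell$. Hence a paid event $t$ and any later event $t'$ of the same epoch satisfy
$$Y(t,t')\ge c\,\eta(t)+\ell(t)(t'-t). \tag{5}$$

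**Lemma 11.** *For every $\eta>0$, a group of scale $K$ contains $O(K+\lambda)$ paid events with $\eta\le\eta(t)<2\eta$.*

*Proof.* At all these events $|D|\le2K\eta$, so the total increase of $D$ along them is at most $4K\eta$. Let $t<t'$ be two consecutive ones. The last term of (2) gives
$$D(t')-D(t)\ge-2\eta\Big(1+\frac{t'-t}L\Big). \tag{6}$$

Suppose that $t$ and $t'$ lie in one epoch. Since $S(t')\le S(t)$, every free piece of $\mathcal D(t')$ is an initial part of a free piece of $\mathcal D(t)$. Thus the total premium does not increase, and
$$D(t')-D(t)\ge Y(t,t')-r(t'-t).$$
The second and fourth terms of (2) give $r-\alpha(t)\le4K\eta/(t-S(t)+B)$. Using (5) and $\ell(t)\ge\alpha(t)$, we obtain
$$D(t')-D(t)\ge c\eta-4K\eta\,\frac{t'-t}{t-S(t)+B}. \tag{7}$$

Let $K\ge2$. Then $t-S(t)\ge KL$, and the differences $t'-t$ sum to at most $KL$. Fewer than $K$ pairs lie in different epochs. Applying (6) to those pairs and (7) to the others shows that there are $O(K)$ pairs.

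Let $K=1$. All the events then lie in one epoch $(e,e+L]$, and $S(t)<e$. Put $\xi=(t'-t)/(t-e+B)$. Use (7) if $\xi\le1$ and (6) otherwise. In both cases,
$$D(t')-D(t)\ge c\eta-5\eta\log(1+\xi).$$
The logarithms telescope to at most $\lambda+1$, so there are $O(\lambda)$ pairs. ∎

**Lemma 12.** $\sum_{\text{events }t}\ell(t)=O(\lambda^2)Z$.

Combining these lemmas gives our main result.

**Theorem 13.** *For every $\varepsilon\in(0,\frac12]$ there is a deterministic online algorithm for unit jobs, using an unlimited supply of processors, that meets all deadlines. For every feasible profile $x$, its profile $y$ satisfies*
$$|y|+B\,U(y)\le(1+\varepsilon)|x|+C_\varepsilon\,B\,U(x),\qquad C_\varepsilon=O\big(\varepsilon^{-1}\log^4\tfrac1\varepsilon\big).$$
*Thus its energy is at most $1+\varepsilon$ times the busy and standby energy of $x$, plus $C_\varepsilon$ times the wake-up energy of $x$. Its overhead is at most $\varepsilon n+C_\varepsilon V^*$.*

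*Proof.* Feasibility is Lemma 4(a). By Lemmas 6(a) and 9, $LZ=O(|x|+\lambda L\,U(x))$. By Lemmas 10 and 12, $B\,U(y)=O(\lambda^3/\Lambda)\,LZ$. Adding Lemma 9 and using $\lambda^3=O(\Lambda)$ gives
$$|y|+B\,U(y)\le\big(1+O(\lambda^3/\Lambda)\big)|x|+O(\lambda\Lambda)\,B\,U(x).$$
Choose the least $\lambda\ge2$ for which the first coefficient is at most $1+\varepsilon$. Then $\lambda=O(\log\frac1\varepsilon)$ and $\Lambda=O(\lambda^3/\varepsilon)$. The last two claims follow from $\psi_\sigma\le\psi_b$ and by taking $C_\varepsilon\ge2$. ∎

### 4.3 Trading the Work Term against the Overhead

Different choices of $\varepsilon$ give guarantees for both measures from the introduction.

**Theorem 14.** *For unit jobs and an unlimited supply of processors, the following hold.*

*(a) On every input with $V^*\le\varepsilon n/C_\varepsilon$, the algorithm of Theorem 13 uses at most $1+2\varepsilon$ times the optimal energy.*

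*(b) If an upper bound $n\ge3B$ on the number of jobs is known, the optimal competitive factor for the overhead lies between $\Omega(\sqrt{n/B})$ and $O(\sqrt{n/B}\,\log^2(n/B))$. This holds with or without randomization.*

*Proof.* In (a), the overhead is at most $2\varepsilon n$. For (b), choose
$$\varepsilon=\min\Big\{\tfrac12,\ \sqrt{B/n}\,\log^2(n/B)\Big\}$$
and use $V^*\ge B$ for nonempty inputs. The lower bound is Theorem 2. ∎

For $B=1$, switching off an idle processor never increases the overhead. Part (b) then concerns the number of busy intervals, which is the gap-minimization problem of [2, 7]. Spare processors thus reduce its competitive factor from $\Omega(n)$ to $\sqrt n$, up to logarithmic factors.

## 5 Conclusion

For unit jobs, hard deadlines can be met online at a cost of $1+\varepsilon$ on the busy and standby energy. The necessary factor on the wake-up energy is $\varepsilon^{-1}$ times a factor between $\log\frac1\varepsilon$ and $\log^4\frac1\varepsilon$. We do not know its exact order. Our algorithm may use many more processors than the optimum, and Theorem 14(b) needs a bound on $n$. It would be interesting to remove these two restrictions.

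## Appendix A: Problem Lower Bound

**Proof of Theorem 2.** Put $m=\lfloor\sqrt{n/(3B)}\rfloor$. At time $0$, release $F=m^2B$ flexible jobs with a sufficiently late deadline. The first input also has $m$ urgent jobs, each preceded by a gap of $mB$ slots. The second input continues with $m^2$ further urgent jobs, each preceded by a gap of $B$ slots. Both inputs have at most $n$ jobs.

For the first input, one processor can fill the long gaps with the flexible jobs, so $V^*\le B$. For the second input, it can fill the short gaps, so $V^*\le mB$.

Suppose that a schedule executes $f$ flexible jobs in a gap of $k\ge B$ slots. Either it needs a wake-up by the next urgent job, or it has at least $k-f$ standby slots in the gap. The gap therefore contributes at least $B(1-f/k)$ to the overhead.

Let $\theta F$ be the expected number of flexible jobs that the algorithm executes in the long gaps. This number is the same for both inputs. The expected overhead is at least $(1-\theta)mB$ on the first input, and at least $\theta m^2B$ on the second. Hence $\gamma\ge m/2$. ∎

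**Proof of Theorem 3.** At time $0$, release a job with execution time $3F$ and deadline $5F$. Let $f\le F$ be the amount of it that the algorithm executes by time $F$. There are two continuations. In each, one processor can execute all jobs in a single busy interval, so $V^*=B$. In each, $W\le5F$.

In the first continuation, urgent jobs occupy the slots $F+2,F+4,\dots,5F$. The long job must run in at least $F-f$ of these slots. Each such slot has two busy processors and follows a slot with at most one. It therefore causes a standby slot or a wake-up, and the overhead is at least $F-f$.

In the second continuation, urgent jobs occupy the slots $F+4,F+8,\dots,5F$. No job runs in $f$ of the other $3F$ slots of $(F,5F]$. These slots lie in at least $f/3$ different gaps, and each such gap costs at least $1$.

So one of the two inputs has expected overhead at least $F/4\ge W/20$. Let $F$ tend to infinity. ∎

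## Appendix B: Online Scheduling

### B.1 Surges and Phases

**Proof of Lemma 4.** In every slot $y_t\ge q_t(t)=P_t(t)$, so no deadline is missed.

A surge starts with $y_t>p_t\ge z\ge0$. If it does not end at $t$, its maximum is attained by some $d$ with $t<d\le H$. Then $P_{t+1}(d)\ge y_t(d-t)$, so $y_{t+1}\ge y_t$. During a surge, $z$ changes only by rule (A), and then to a value at most $1$. This proves (a) and the monotonicity in (b).

At a slot of epoch $i$, the horizon is at most the end of epoch $i+1$. To reach epoch $i+2$, the surge must increase its horizon by rule (B2), and this at least doubles its rate. Repeating the argument proves (b).

For (c), no time strictly between $S(t)$ and $t$ is $(t+B)$-clear. By EDF, all processors in the corresponding slots execute jobs with deadline at most $t+B$. The same holds in slot $t$, because $t$ is an event. These jobs arrived at or after $S(t)$, which gives the first claim.

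Let $d<t+B$ attain the maximum in (B3), and let $s$ be the last $d$-clear time before $t$. Then $s\ge S(t)$, and the same argument gives
$$N_t(s,d)=Y(s,t-1)+P_t(d)\ge Y(s,t)+y_t(d-t).$$
At a local event this implies $\rho_t\ge1$. At a crossing event, rule (D) makes $\ell\ge1$. ∎

**Proof of Lemma 5.** We prove both parts together by induction on time. Slots outside surges preserve the inequality in (a), by the definition of $p_t$. Let $t$ be an event, let $t_0$ be the first slot of its surge, and take $s,d$ from (3).

*Part (b).* Here $\rho_t\le z$, and the previous event $t'$ lies in the same epoch.

Suppose that $p_\tau=z+\beta$ for all $\tau\in(t',t_0]$. Fix a deadline $d'$ with $t_0\le d'\le h(t)$. Let $s'$ be the last $d'$-clear time in $[t',t_0)$, or $s'=t'$ if there is none. At most $\beta(d'-s')$ jobs with deadline at most $d'$ are left over at $s'$. Hence
$$P_{t_0}(d')\le\beta(d'-s')+\rho_t(d'-s')-(z+\beta)(t_0-1-s')\le(z+\beta)(d'-t_0+1).$$
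This gives $Q_{t_0}\le p_{t_0}$, which contradicts the start of the surge.

So $p_\tau<z+\beta$ for some $\tau\in(t',t_0]$. For this $\tau$ we have $Y(u,\tau-1)+p_\tau=R+z(\tau-u)$. Since $y\ge z$ afterwards and $y_{t_0}>p_{t_0}$, we obtain
$$Y(u,t)>R+z(t-u).$$

Suppose that $t$ is local, so that $s\ge u$. If $s<t_0$, the last inequality and (a) give $Y(s,t)>z(t-s)$. If $s\ge t_0$, the same holds because $y>z$ throughout the surge. Then (3) gives $\rho_t>z$, a contradiction.

*Part (a).* Let $t$ be local. By (b), it is an overrun or the first event of its epoch. In either case $z$ does not decrease.

With the updated $z\ge\rho_t$, put $\Delta(\tau)=Y(u,\tau)-z(\tau-u)$ and $\tau_0=\max\{u,t_0-1\}$. By induction, $\Delta\le R$ on $[u,\tau_0]$. By Lemma 4(b), $\Delta$ is convex on $[\tau_0,t]$. It therefore suffices to prove $\Delta(t)\le R$.

If $y_t\le z$, then $\Delta$ is nonincreasing on $[\tau_0,t]$. Otherwise (3) gives $Y(s,t)\le z(t-s)$, that is, $\Delta(t)\le\Delta(s)$. If $s\le\tau_0$, we are done. If $s>\tau_0$, convexity gives $\Delta(s)\le\Delta(\tau_0)\le R$. ∎

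### B.2 The Number of Processor-Slots

**Proof of Lemma 6.** (a) The total variation of $x$ is $2U(x)$. Put $v_i=|m_{i+1}-m_i|$. Then $\sum_iv_i\le2U(x)$ and $L\sum_im_i\le|x|+2L\,U(x)$. Moreover,
$$0\le\bar m_i-m_i\le\sum_{k\ge0}2^{-\lfloor k/3\rfloor}v_{i+k}.$$
Thus $\sum_i(\bar m_i-m_i)\le12\,U(x)$, and both claims follow.

(b) We have $\bar m_i\ge\max\{m_i,m_{i+1}\}$. The first two claims follow from (1), Lemma 4(c) and the integrality of $\bar x$. The third follows because the spans of the earlier crossing events of the epoch lie inside the current span.

(c) Take $s,d$ from (3), so that $\tau\le s$. By (1), some slot $\tau'\in(s,d]$ has $x_{\tau'}\ge y_{\min\{\tau',t\}}$. Let $\tau$ lie in epoch $i$, and let $\min\{\tau',t\}$ lie in epoch $i+k$. By Lemma 4(b), $y_\tau\le2^{-\lfloor k/2\rfloor}x_{\tau'}$. The slot $\tau'$ lies in epoch $i+k$ or $i+k+1$, and $\lfloor(k+1)/3\rfloor\le\lfloor k/2\rfloor$. Hence $y_\tau\le\bar m_i$. ∎

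**Proof of Lemma 7.** For a span $I=(S(t),t]$, Lemma 4(c) and (1) give
$$\varphi(I)\le X(S(t),t+B)\le\bar X(I)+B\bar x_t .$$

Let $I=(u,\tau]$ be a free piece. By Lemma 5(a), its first $k_I$ slots contain at most $R+zk_I$ processor-slots. Any remaining slots belong to a surge that ends at an event $t$ of a later epoch, no later than the time of the decomposition.

We have $S(t)\ge\tau$ for this event. For a local event this is immediate. For a crossing event it holds because slot $\tau$ lies in no span. By Lemma 6(c), $y\le\bar x_I$ on the remaining slots. Subtracting the premium gives
$$\varphi(I)\le\bar X(I)+(\ell_I-\bar x_I)k_I.$$

It remains to show that $\ell_I$ is at most the maximum of $\bar x$ on $J_I$. All values of $\rho$ in the epoch are at most $\bar x_I$. If a crossing event opened the phase, its span lies in $J_I$, and Lemma 6(b) applies.

Otherwise the only other contribution to $\ell_I$ is an initial level of $1$. This is caused by an event $t$ of the previous epoch. The interval $(S(t),t]$ lies in $J_I$, and it contains a slot with $\bar x\ge1$ by Lemma 6(b). ∎

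**Proof of Lemma 8.** Write $W=W_I$ and $\kappa=\kappa_I$, and let $M$ be the maximum of $\bar x$ on $W\cup I$. Since $|W|\ge KL$, we have $M\le\bar X(W)/(KL)+\Gamma(W\cup I)$. As $KB\le L$, this gives
$$KBM\le\kappa. \tag{8}$$
If $K=\Lambda$, then $r=0$, and $\ell(u)\le M$ by Lemma 6(b). Both claims then follow from (8).

Let $K<\Lambda$. The reference is computed on an initial part of $W$ of length at least $KL$. It differs from the average of $\bar x$ on that part by at most $G(W)/(KL)$. Therefore
$$|r-\bar x_\tau|\le\kappa/L\qquad\text{for all }\tau\in W\cup I, \tag{9}$$
which proves the first claim.

Now let the phase be opened by the crossing event $t=u$. The pieces up to $t$ are the same in $\mathcal D(t)$ and in the final decomposition. The intervals $(o,t]$ and $(S(t),t]$ are unions of pieces and have length at most $4KL$. By (9), each of the first two terms of (2) is at most $G(W)/K+4\kappa$. Since $\ell(t)\le M$, the third term is at most $\kappa$ by (9). The fourth is $O(\kappa)$ by (8) and (9).

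For the last term, let $t'$ be an earlier event of the group. Let $v$ be the last boundary of $\mathcal D(t')$ with $v\le S(t)$. Then $v\ge o$, and $\mathcal D(t')$ and $\mathcal D(t)$ agree up to $v$.

In $\mathcal D(t)$, the interval $(v,t]$ consists of the span of $t$ and at most one further piece. Its $\varphi$-value is therefore at least $\bar X(v,t)-G'_I$.

In $\mathcal D(t')$, the interval $(v,t']$ contains $O(K)$ spans, whose errors sum to $O(KBM)$. For its free pieces, the sets $J$ lie in $W$, because $\omega\le o-L$. Their errors thus sum to at most $3L\,\Gamma(W)$. By Lemma 7 and (8), the $\varphi$-value of $(v,t']$ is at most $\bar X(v,t')+O(\kappa)$.

Together with (9), these bounds give
$$D(t')-D(t)\le O(\kappa)+r(t-t')-\bar X(t',t)\le O(\kappa)+\kappa\,\frac{t-t'}L .$$
So the last term of (2) is $O(\kappa)$ as well. ∎

### B.3 The Number of Wake-Ups

**Proof of Lemma 10.** Call an epoch *active* if it contains a slot of a surge. Then this epoch or the next contains an event, or the next epoch lies inside the surge. In each case, one of the following two epochs has $y\ge1$ throughout. Hence at most $2|y|/L$ epochs are active.

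Let $Y_i$ be the number of processor-slots in epoch $i$, and let $n_i$ be the number of jobs due in it. Put
$$Z_i=\lambda(\bar m_i+1)+\frac{Y_i+n_i+n_{i+1}}L .$$
The sum of $Z_i$ over the active epochs is $O(\lambda)Z$.

*Growth of the pending load.* Fix $d$ with $\tau<d\le h(\tau)$. Let $\nu_\tau$ count the jobs with $a_j=\tau$ and $d_j\le d$. We always have $q_{\tau+1}(d)\le2q_\tau(d)+\rho_{\tau+1}$. If $y_\tau\ge\lfloor q_\tau(d)\rfloor$, then
$$q_{\tau+1}(d)\le q_\tau(d)+\frac{1+\nu_\tau}{d-\tau}\le q_\tau(d)+1+\rho_{\tau+1}. \tag{10}$$

Let $t_0\le t$ lie in one epoch, and let $t+B\le d\le h(t)$. Suppose that (10) applies for all $\tau\in[t_0,t)$. The distances $d-\tau$ lie in $[B,2L]$, and $\nu_\tau+\dots+\nu_{t-1}\le\rho_t(d-\tau)$. So each dyadic range of distances contributes at most $2(\rho_t+1)$, and
$$q_t(d)\le q_{t_0}(d)+O(\lambda)(\rho_t+1). \tag{11}$$

Suppose that a surge keeps one horizon during the slots $t_0,\dots,t$ of an epoch. If $t>t_0$, then $t-1$ is not an event, so (11) applies to a deadline that determines $y_{t-1}$. One further step of (10) gives
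$$y_t\le y_{t_0}+O(\lambda)(\rho_t+1). \tag{12}$$

Call a slot $t$ *frozen* if it belongs to a surge with $H<h(t)$. The frozen slots form an initial segment of their epoch and belong to one surge, which began in an earlier epoch. A frozen slot has $Q_t+1\le2y_t$. Every other slot has $Q_t\le y_t$. Consequently,
$$Q_t\le\begin{cases}y_{t-1}+2+\rho_t&\text{if $t-1$ is not frozen,}\\ 4y_{t-1}+\rho_t&\text{if $t-1$ is frozen.}\end{cases} \tag{13}$$
In the first slot of epoch $i$, we add $(n_i+n_{i+1})/L$ to these bounds, to account for the deadlines beyond $h(t-1)$.

*Surges that pass an epoch boundary.* Suppose that a surge continues beyond the last slot $e$ of epoch $i$. Then $e$ is not frozen, and $y_e=\lfloor q_e(d)\rfloor$ for some $d\ge e+B$. Let $t_1$ be the first slot with $t_1\ge e-L/2$ that is not frozen.

If $t_1=e-L/2$, then $q_{t_1}(d)\le2(n_i+n_{i+1})/L$. Otherwise the first half of the epoch is frozen, so the rate in its first slot is at most $2Y_i/L$. Then (12) and (13) give $q_{t_1}(d)=O(Z_i)$. In both cases (11) gives $y_e=O(Z_i)$.

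The horizon of the surge changes at most once in epoch $i+1$. By (12) and (13), its rate in that epoch is therefore
$$O(Z_i+Z_{i+1}). \tag{14}$$
In particular, (14) bounds the rate in every frozen slot of epoch $i+1$.

*Summing the increases.* Within an epoch, $p_t$ does not increase along consecutive slots outside surges. So $y$ can increase only in the following ways.

1. At the start of an epoch and outside a surge, it increases by at most $1$. This requires an event in the previous epoch.
2. Outside a surge and directly after an event $t$ of the same epoch, it increases by at most $z+\beta-y_t$, where $z\le2\ell(t)$. If $t$ is not frozen, then $\beta\le y_t+1$. If $t$ is frozen, then $\beta\le4y_t$, which is covered by (14).
3. During the first epoch $i$ of a surge, it increases by $O(\lambda)(\rho_t+1)$, by (12) and (13). Here $t$ is the last slot of the surge in that epoch. This amount is $O(\lambda)\ell(t)$ if $t$ is an event, and $O(Z_i)$ otherwise. There is an additional $O(Z_i)$ if the surge starts in the first slot of the epoch. There is an additional amount bounded by (14) if it starts after a frozen slot.
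4. During each later epoch of a surge, the increase is bounded by (14).

Each contribution bounded by $Z_i$ or by (14) occurs $O(1)$ times per active epoch. Summing proves the lemma. ∎

**Proof of Lemma 12.** *Final levels.* Let $\ell_i$ be the final level of an epoch $i$ that contains an event. It is at most the maximum of $1$, $\bar m_i$, and the values $\lceil\alpha(t)\rceil$ at its crossing events of scale below $\Lambda$.

For scale $1$, Lemma 6(b) gives $\lceil\alpha(t)\rceil\le\bar m_{i-2}+\bar m_{i-1}+\bar m_i$. For scale $2\le K<\Lambda$, we have $\alpha(t)\le Y(t-2KL,t)/(KL)$. Taking one such event per epoch, these values sum to $O(|y|/L)$ for each $K$. With the first claim of Lemma 10, we obtain
$$\sum_i\ell_i=O(\lambda)Z. \tag{15}$$

*Overruns.* Consider an overrun that is not the first event of its epoch $i$. Let $\ell$ and $r$ be the values in force before it. Then $1\le\ell\le\bar m_i$, and the overrun raises the level by at least
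$$\min\{\ell,\ c|\ell-r|+\ell/\Lambda\}.$$

Fix $r$ and a range $\ell\in[2^k,2^{k+1})$. Only $O(1)$ overruns of the epoch have $|\ell-r|\ge2^k$, and only $O(1)$ have $|\ell-r|\le2^k/\Lambda$. Each dyadic range of $|\ell-r|$ between these values also contains $O(1)$ overruns. This makes $O(\lambda)$ overruns in total.

The reference takes at most $\lambda+2$ values in an epoch: the initial one, and one for each scale. Hence the levels in force before these overruns sum to $O(\lambda^2)\bar m_i$.

This sum covers $\ell(t)$ for every event directly followed by an overrun in its epoch. It also covers every overrun except the last of the epoch, since its new level is at most the level before the next overrun. The first event, the last event and the last overrun of each epoch are covered by (15). By Lemma 5(b), all remaining events are paid crossing events.

*Paid events with $\eta(t)>L\ell(t)/4$.* Apply (5) to the next event. The resulting intervals are disjoint, so the values $c\,\eta(t)$ sum to at most $|y|$. The levels of these events therefore sum to $O(Z)$. This includes all paid events of scale $\Lambda$.

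*Paid events with $\eta(t)\le L\ell(t)/4$.* Fix a group of scale $K$, and let $\ell^*$ be the largest level of such an event in it. Since $\eta(t)\ge B\ell(t)$, each dyadic range of $\ell(t)$ corresponds to $O(\lambda)$ dyadic ranges of $\eta(t)$. By Lemma 11, the levels of these events sum to
$$O\big(\lambda(K+\lambda)\big)\,\ell^*.$$

For $K=1$, Lemma 6(b) gives $\ell^*\le\bar m_{i-2}+\bar m_{i-1}+\bar m_i$, where $i$ is the epoch of the group. These groups contribute $O(\lambda^2)Z$.

For $K\ge2$, the third term of (2) gives $r\ge\frac34\ell(t)$, so $\eta(t)\le rL/3$. The second term then gives
$$Y(S(t),t)\ge\tfrac23\,rKL\ge\tfrac12\,\ell(t)KL .$$
For the group in $(jKL,(j+1)KL]$, it follows that
$$\ell^*\le\frac{2\,Y\big((j-2)KL,\,(j+1)KL\big)}{KL}.$$
So the groups of scale $K$ contribute $O(\lambda(1+\lambda/K))\,Z$. Summing over the scales gives $O(\lambda^2)Z$. ∎
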